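\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Learning from Label Proportions Is Harder than Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In learning from label proportions (LLP), a learner sees unlabeled examples and the fraction of them that are positive. It must find a hypothesis in a given class that labels about the right fraction of the underlying distribution positively. Fish and Reyzin showed that, for classes of polynomial VC dimension, efficient LLP is a strict subset of efficient proper PAC learning unless $\textup{NP}=\textup{RP}$.

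We show that it is a strict subset even of efficient proper \emph{agnostic} learning, under the same assumption, and that it coincides with efficient proper Neyman--Pearson learning. We then measure the gap. A class of VC dimension $d$ with an efficient agnostic learner can always be LLP learned efficiently to error $1/2-\Omega(1/(d\log d))$, but error $1/2-d^{-\alpha}$ can be NP-hard for every $\alpha<1/2$. Such a class can be LLP learned to error $\epsilon$ in time $(2/\epsilon)^{O(d)}$, up to a polynomial factor, and this is optimal under the randomized exponential time hypothesis. In particular, under that hypothesis the two models separate as soon as the VC dimension tends to infinity, however slowly.
\end{abstract}

\section{Introduction}

This paper asks how hard it is to fit a model to a single aggregate statistic. A learner is shown unlabeled examples and is told what fraction of them are positive, as happens when a poll or a medical study releases only totals~\cite{Quadrianto09,Yu14}. It must return a member of a given hypothesis class that labels about the right fraction of the population positively. Fish and Reyzin~\cite{FR20} formalized this task as learning from label proportions (LLP).

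Their benchmark is proper Probably Approximately Correct (PAC) learning~\cite{Valiant84}. Their main computational result is that every efficiently LLP learnable class of polynomial VC dimension is efficiently properly PAC learnable, and that the converse fails unless $\textup{NP}=\textup{RP}$. The separating classes are monotone disjunctions and conjunctions, for which they prove hardness at inverse polynomial error. Under an assumption on noisy parities, they also separate the models at VC dimension $\omega(\log^2 n)$.

All of these separating classes are already hard for proper agnostic learning~\cite{Haussler92,KSS94}, where the labels are arbitrary and the learner competes with the best hypothesis in the class. So those results do not tell us whether LLP is easier than agnostic learning, harder, or the same. Nor do they identify the efficiently LLP learnable classes in terms of an established model.

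Later work has mostly studied training data that come in many small bags, each with its own proportion. Saket~\cite{Saket21,Saket22} and Guruswami and Saket~\cite{GS23} prove that it is hard to satisfy many such bags at once. Brahmbhatt et al.~\cite{BSR23}, Busa-Fekete et al.~\cite{BF23}, and Li et al.~\cite{Li24} give algorithms and sample bounds for random bags. For the one-bag model, the comparison in~\cite{FR20} is the strongest of which we are aware.

We sharpen that comparison as follows. Section~\ref{sec:model} defines the models, all of which are proper. In Section~\ref{sec:compare} we show that, for polynomial VC dimension, efficient LLP equals efficient Neyman--Pearson learning~\cite{CHHS02,SN05}, a fully supervised problem. It also equals efficient agnostic learning from any fixed number of bags, which addresses a question left open in~\cite{FR20}. It is contained in efficient agnostic learning, and the containment is strict if and only if $\textup{NP}\ne\textup{RP}$.

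In Section~\ref{sec:hardness} we show that the separation is very large. For each $\alpha<1/2$ we construct an efficiently agnostically learnable class, of VC dimension at most $d=n^{\Theta(1)}$, for which it is NP-hard to match the proportion even to within $1/2-d^{-\alpha}$. Under the randomized exponential time hypothesis, the same construction gives a time lower bound of $(1/\epsilon)^{\Omega(d)}$ for error $\epsilon$, and a separation at any VC dimension $\omega(1)$. In Section~\ref{sec:learnable} we give algorithms showing that the constant $1/2$, the exponent $\Omega(d)$, and the dimension $\omega(1)$ are all optimal.

Several ingredients come from earlier work. The passage between an LLP learner and an exact counting problem is from~\cite{FR20}, as is the idea of giving positive and negative examples different weights. Packing several objectives into the digits of one is standard in multicriteria optimization; see Papadimitriou and Yannakakis~\cite{PY00}. Lee, Onn, and Weismantel~\cite{LOW09,LOW10} prove lower bounds against linear optimization oracles by hiding a set between complete layers of sets. Kumar and Sivakumar~\cite{KS99} encode NP witnesses with list-decodable codes. Our hardness construction joins these last two ideas through Lemma~\ref{lem:prefix}, which shows that a hidden set can win a linear optimization only if it can be decoded from the objective.

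\section{Model and sample complexity}\label{sec:model}

A class $H$ is a sequence of sets $H_n$ of functions $X_n\to\{0,1\}$, where $X_n$ is a set of binary strings. Hypotheses are given by representations that can be recognized and evaluated in polynomial time. We write $H_{n,s}$ for the members of $H_n$ of size at most $s$, and assume it is nonempty. Every algorithm is given $n$ and $s$, may be randomized, and must output a member of $H_n$. A learner is \emph{efficient} if its sample size is polynomial in $n,s,1/\epsilon,1/\delta$, and its running time is polynomial in these and in the length of its input. Other polynomial running times may likewise depend on $n$, $s$, and the lengths of the examples.

We say that $H$ has \emph{polynomial dimension} if $\VC(H_n)\le d$ for some $d=\poly(n,s)$. This is the form in which the hypothesis of finite VC dimension is used in the comparison theorem of~\cite{FR20}. Some such hypothesis is needed, since finite subsets of $\mathbb N$ are LLP learnable but not PAC learnable~\cite{FR20}.

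For a distribution $D$, let $D(h)=\mathbb P_{x\sim D}[h(x)=1]$, written $p_h$ when $D$ is understood. For a multiset $S$, let $h(S)=\sum_{x\in S}h(x)$, and let $\hat p_h=h(S)/|S|$ when $S$ is the sample. Logarithms are to base two.

\begin{definition}[Fish and Reyzin~\cite{FR20}]\label{def:llp}
$H$ is {\bf efficiently LLP learnable} if an efficient learner does the following for all $c\in H_{n,s}$, all distributions $D$, and all $\epsilon,\delta>0$. Given an unlabeled i.i.d.\ sample from $D$ and the number $\hat p_c$, it outputs $h$ such that $|p_h-p_c|\le\epsilon$ with probability at least $1-\delta$.
\end{definition}

We call $|p_h-p_c|$ the \emph{error} of $h$. To LLP learn \emph{to error $\epsilon(n)$} is to meet this guarantee for that one value of $\epsilon$. Our lower bounds hold with $\delta=1/4$, and they count the examples as part of the running time.

\begin{definition}\label{def:others}
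$H$ is efficiently learnable in each of the following senses if an efficient learner meets the stated goal with probability at least $1-\delta$.
\begin{itemize}
\item {\bf Agnostic learning.} Given labeled examples from any distribution on $X_n\times\{0,1\}$, find $h$ with $\mathbb P[h(x)\ne y]\le\mathbb P[c(x)\ne y]+\epsilon$ for all $c\in H_{n,s}$.
\item {\bf Neyman--Pearson learning.} Given samples from any two distributions $D_0,D_1$, and a level $\tau$ such that some $c\in H_{n,s}$ has $D_0(c)\le\tau$, find $h$ with $D_0(h)\le\tau+\epsilon$ and with $D_1(h)\ge D_1(c)-\epsilon$ for all such $c$.
\item {\bf Agnostic learning from $r$ bags.} Let $D_1,\dots,D_r$ be any distributions on $X_n\times\{0,1\}$, and let $q_j=\mathbb P_{D_j}[y=1]$. Given an unlabeled sample from each $D_j$ and the fraction of positive labels in each sample, find $h$ with $\max_j|D_j(h)-q_j|\le\max_j|D_j(c)-q_j|+\epsilon$ for all $c\in H_{n,s}$.
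\end{itemize}
\end{definition}

We use two standard uniform convergence bounds. The second follows from the relative deviation inequalities of Vapnik and Chervonenkis, applied to the class and to its complements.

\begin{theorem}[{See \cite[Sections 3 and 5.1]{BBL05}}]\label{thm:uc}
There is an absolute constant $K$ with the following property. If $\VC(H_n)\le d$ with $d\ge1$, then on an i.i.d.\ sample of size $m$, each of the following holds for all $h\in H_n$ with probability at least $1-\delta$:
\begin{align}
|\hat p_h-p_h|&\le K\sqrt{\frac{d+\log(1/\delta)}{m}},\label{eq:uc}\\
|\hat p_h-p_h|&\le K\left(\sqrt{\frac{\min(p_h,1-p_h)\,\Lambda}{m}}+\frac{\Lambda}{m}\right),\qquad \Lambda=d\log(2m)+\log(1/\delta).\label{eq:rel}
\end{align}
\end{theorem}

It follows that an LLP learner only has to produce a list containing a good hypothesis.

\begin{observation}\label{obs:select}
With $O((d+\log(1/\delta))/\eta^2)$ or more examples, the following holds with probability at least $1-\delta$. In every list of hypotheses, even one that depends on the sample, a member minimizing $|\hat p_h-\hat p_c|$ has error within $4\eta$ of the least error in the list.
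\end{observation}
\begin{proof}
By \eqref{eq:uc}, $|\hat p_h-\hat p_c|$ is within $2\eta$ of $|p_h-p_c|$ for all $h$ at once.
\end{proof}

We also use the usual relation between proper learning and fitting a sample~\cite{PV88,KSS94}. By \emph{empirical risk minimization} (ERM) we mean the following problem: given multisets $S^+$ and $S^-$, find $h\in H_n$ whose score $h(S^+)-h(S^-)$ is at least the score of every $c\in H_{n,s}$.

\begin{observation}\label{obs:erm}
A class of polynomial dimension is efficiently agnostically learnable if and only if ERM can be solved in randomized polynomial time. If a class is efficiently properly PAC learnable, then a hypothesis consistent with a sample labeled by a member of $H_{n,s}$ can be found in randomized polynomial time.
\end{observation}
\begin{proof}
Label $S^+$ positively and $S^-$ negatively. The number of mistakes of $h$ is $|S^+|$ minus its score, so ERM gives an agnostic learner by uniform convergence. For the other two implications, run the learner on the uniform distribution over the $M$ labeled examples, with $\epsilon=1/(2M)$.
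\end{proof}

Whenever we run an algorithm on an input that may violate its promise, we stop it at its time bound and check its output. Since outputs can be checked or compared, repetition makes the failure probability of our search procedures exponentially small. We ignore the exponentially small error in simulating rational probabilities with fair coins.

\section{Comparing efficient agnostic learning to efficient LLP}\label{sec:compare}

The \emph{exact count problem} for $H$ is the search version of the consistency problem of~\cite{FR20}. Its input is a nonempty multiset $S$, listed with repetitions, and an integer $t$ such that $c(S)=t$ for some $c\in H_{n,s}$. The goal is to find $h\in H_n$ with $h(S)=t$. We first note that controlling one count is enough to control several.

\begin{lemma}\label{lem:pack}
Fix $r$, and suppose that the exact count problem for $H$ can be solved in randomized polynomial time. Given multisets $S_1,\dots,S_r$, not all empty, we can find in randomized polynomial time a list of hypotheses that contains, for every $c\in H_{n,s}$, some $h$ with $h(S_j)=c(S_j)$ for all $j$.
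\end{lemma}
\begin{proof}
Let $B=1+\max_j|S_j|$, and let $S$ consist of $B^{j-1}$ copies of $S_j$ for each $j$. Then $|S|<B^r$. For every $h$ we have $h(S)=\sum_jB^{j-1}h(S_j)$, so the counts $h(S_j)$ are the digits of $h(S)$ in base $B$. Run the exact count algorithm on $(S,t)$ for each $t=0,\dots,|S|$, with failure probability $\delta/B^r$, and list the outputs. With probability at least $1-\delta$, the list attains every value $c(S)$ with $c\in H_{n,s}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $H$ have polynomial dimension, and fix $r\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $H$ is efficiently LLP learnable.
\item[(b)] The exact count problem for $H$ can be solved in randomized polynomial time.
\item[(c)] $H$ is efficiently Neyman--Pearson learnable.
\item[(d)] $H$ is efficiently agnostically learnable from $r$ bags.
\end{enumerate}
Each of them implies that $H$ is efficiently agnostically learnable.
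\end{theorem}
\begin{proof}
We first show that each of (a), (c), and (d) implies (b). Given $(S,t)$, let $M=|S|$, let $D$ be uniform on $S$, and set $\epsilon=1/(2M)$ and $\delta=1/4$. Counts are integers, so any $h$ with $|D(h)-t/M|\le\epsilon$ has $h(S)=t$. Fix $c\in H_{n,s}$ with $c(S)=t$.

Under (a) we follow~\cite{FR20}. Draw the $m$ examples that the learner requires, and run it with each of the proportions $0,1/m,\dots,1$. One of these is $\hat p_c$, so with probability at least $3/4$ some run returns a solution. Under (c), take $D_0=D_1=D$ and $\tau=t/M$. The two guarantees give $t/M-\epsilon\le D(h)\le t/M+\epsilon$. Under (d), let every $D_j$ draw $x$ from $D$ and, independently, a label that is $1$ with probability $t/M$. The objective value of $c$ is zero, so again $|D(h)-t/M|\le\epsilon$.

Now assume (b). By \eqref{eq:uc} and Hoeffding's inequality, polynomial sample sizes ensure that, with probability at least $1-\delta/2$, all the empirical proportions below are within $\epsilon/4$ of their true values. We allow the search procedures to fail with probability $\delta/2$.

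For (a), solve the exact count problem on the sample $S$ with $t=\hat p_c|S|$. Then $\hat p_h=\hat p_c$, so $h$ has error at most $\epsilon/2$.

For (c), apply Lemma~\ref{lem:pack} to the two samples. Among the listed hypotheses with empirical $D_0$-mass at most $\tau+\epsilon/4$, return one of largest empirical $D_1$-mass. Every $c\in H_{n,s}$ with $D_0(c)\le\tau$ has a listed hypothesis with the same two counts, and that hypothesis is eligible. Hence $D_0(h)\le\tau+\epsilon/2$ and $D_1(h)\ge D_1(c)-\epsilon/2$.

For (d), apply the lemma to the $r$ samples and return the listed hypothesis of least empirical objective value. Its empirical value is at most that of any $c\in H_{n,s}$. Empirical and true objective values differ by at most $\epsilon/2$, which gives the guarantee.

Finally, apply the lemma to $S^+$ and $S^-$. The listed hypothesis of largest score solves ERM, so $H$ is efficiently agnostically learnable by Observation~\ref{obs:erm}.
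\end{proof}

Thus every hardness result for efficient proper agnostic learning transfers to LLP. For example, \cite{FR20} gives an algorithm for half-spaces under the uniform distribution, and proves parities hard under the noisy parity assumption. For arbitrary distributions we get the following.

\begin{corollary}
Unless $\textup{NP}=\textup{RP}$, neither half-spaces nor parities over $\{0,1\}^n$ are efficiently LLP learnable.
\end{corollary}
\begin{proof}
ERM for half-spaces over $\{0,1\}^n$ is NP-hard~\cite{FGRW12}. ERM for parities contains \textsc{Max Cut}: let $S^-$ be empty, and let $S^+$ consist of the indicator vectors of the edges of a graph.
\end{proof}

We next show that the containment in Theorem~\ref{thm:main} is strict, under the weakest possible assumption. The proof uses the classical reduction from \textsc{Clique} to knapsack with precedence constraints (see~\cite{JN83}).

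\begin{theorem}\label{thm:strict}
Among classes of polynomial dimension, efficient LLP is a strict subset of efficient agnostic learning if and only if $\textup{NP}\ne\textup{RP}$.
\end{theorem}
\begin{proof}
Finding a representation of size at most $s$ with a given count is an NP search problem. So if $\textup{NP}=\textup{RP}$, every class of polynomial dimension satisfies Theorem~\ref{thm:main}(b), and the two models agree.

For the converse, let $X_n$ consist of the vertices and edges of the complete graph on $[n]$. Let $H_n$ consist of the indicator functions of its subgraphs, that is, of the sets that contain both endpoints of each edge they contain. Then $\VC(H_n)\le n^2$. ERM is a maximum weight closure problem, which is solved by one minimum cut computation~\cite{Picard76}. So $H$ is efficiently agnostically learnable.

Suppose $H$ is efficiently LLP learnable. Given a graph $G$ on $[n]$ and an integer $t$, apply Lemma~\ref{lem:pack} with $S_1$ the vertices and $S_2$ the edges of $G$. A hypothesis with $h(S_1)=t$ and $h(S_2)=\binom t2$ exists exactly when $G$ has a clique of size $t$, and in that case the list contains one with high probability. So \textsc{Clique} is in RP.
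\end{proof}

\subsection{Hardness of approximating label proportions}\label{sec:hardness}

The class in Theorem~\ref{thm:strict} has large VC dimension, and the reduction needs very small error. We now remove both limitations. Our hypotheses will be all subsets of $[N]$ of size $L-\rho$ or $L+\rho$, together with certain sets of size $L$ that encode satisfying assignments of a formula. Matching the proportion $L/N$ then requires a satisfying assignment. The difficulty is that an agnostic learner must compete with these hidden sets too. The next lemma shows that whenever a hidden set is needed, the weights reveal an approximation to it.

For $w\in\mathbb R^N$ and $T\subseteq[N]$, let $w(T)=\sum_{i\in T}w_i$. Order the coordinates by decreasing weight, breaking ties by index, and let $P_j$ be the set of the first $j$. Then $P_j$ has maximum weight among sets of size $j$.

\begin{lemma}\label{lem:prefix}
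Let $C\subseteq[N]$ have size $L$, and let $\rho$ be an integer with $1\le\rho\le\min(L,N-L)$. If $w(C)>\max(w(P_{L-\rho}),w(P_{L+\rho}))$, then $|C\sd P_j|<\rho$ for some $j\in[N]$.
\end{lemma}
\begin{proof}
Renumber so that $w_1\ge\dots\ge w_N$, and put
\[\Delta_j=|C\cap P_j|-\frac{\min(j,L-\rho)+\min(j,L+\rho)}2 .\]
Since $\Delta_N=0$, summation by parts gives
\[0<w(C)-\frac{w(P_{L-\rho})+w(P_{L+\rho})}2=\sum_{j=1}^{N-1}(w_j-w_{j+1})\Delta_j .\]
So $\Delta_j>0$ for some $j$. If $j\le L-\rho$ then $\Delta_j=|C\cap P_j|-j\le0$, and if $j\ge L+\rho$ then $\Delta_j=|C\cap P_j|-L\le0$. Hence $L-\rho<j<L+\rho$, and $\Delta_j>0$ says that $2|C\cap P_j|>j+L-\rho$. Therefore $|C\sd P_j|=L+j-2|C\cap P_j|<\rho$.
\end{proof}

\begin{definition}
A $(k,N,L,\rho)$ {\bf set code}, where $1\le\rho\le\min(L,N-L)$, assigns to each $a\in\{0,1\}^k$ a set $C(a)\subseteq[N]$ of size $L$. To {\bf decode} a set $P\subseteq[N]$ is to produce a list containing every $a$ with $|C(a)\sd P|<\rho$.
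\end{definition}

\begin{proposition}\label{prop:construction}
Suppose that for all large $n$ we have a $(k,N,L,\rho)$ set code with $k\le n^{1/4}$ and $N\le\poly(n)$, whose parameters, encoding, and decoding are computable in time $\poly(n)$. Then there is a class $H$ over $\{0,1\}^n$, with representations of size $\poly(n)$, such that:
\begin{enumerate}
\item[(i)] $\VC(H_n)\le\min(L+\rho,\;N-2\rho+k+2)$ for large $n$, and $\VC(H_n)=0$ for the remaining $n$.
\item[(ii)] $H$ is efficiently agnostically learnable.
\item[(iii)] Given an LLP learner for $H$ with error less than $\rho/N$, and a bound $T$ on its running time at $n$, we can decide \textsc{3SAT} on at most $k$ variables in randomized time $\poly(n,T)$, with one-sided error.
\end{enumerate}
\end{proposition}
\begin{proof}
A 3-CNF formula $\phi$ on $k$ variables is specified by $(2k)^3$ bits, one for each possible clause. So for large $n$ we can identify the pairs $(\phi,i)$, $i\in[N]$, with distinct points of $\{0,1\}^n$. Let
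\[\mathcal F_\phi=\{U\subseteq[N]:|U|\in\{L-\rho,L+\rho\}\}\;\cup\;\{C(a):a\text{ satisfies }\phi\}.\]
The class $H_n$ consists of the zero function and the indicator functions $h_{\phi,U}$ of the sets $\{\phi\}\times U$, for all $\phi$ and all $U\in\mathcal F_\phi$. We represent $h_{\phi,U}$ by $(\phi,U)$ if $|U|\ne L$, and by $(\phi,a)$ if $U=C(a)$. These representations can be recognized and evaluated in polynomial time. For the finitely many small $n$, let $H_n$ contain only the zero function.

(i) A shattered set lies in the support of a single hypothesis. So it has at most $L+\rho$ points, all with the same $\phi$. Suppose it has at least
\[N-2\rho+k+3=(L-\rho+1)+(N-L-\rho+1)+(k+1)\]
points. Label $L-\rho+1$ of them $1$, and another $N-L-\rho+1$ of them $0$. No set of size $L-\rho$ or $L+\rho$ agrees with these labels, so only the hypotheses $h_{\phi,C(a)}$ can. There are at most $2^k$ of those, but the remaining points have at least $2^{k+1}$ labelings. This is a contradiction.

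(ii) By Observation~\ref{obs:erm} it suffices to solve ERM. For each $\phi$ that occurs in $S^+$ or $S^-$, let $w_i$ be the multiplicity of $(\phi,i)$ in $S^+$ minus its multiplicity in $S^-$. The score of $h_{\phi,U}$ is $w(U)$. Decode each of $P_1,\dots,P_N$. Take as candidates $P_{L-\rho}$, $P_{L+\rho}$, and $C(a)$ for every decoded $a$ that satisfies $\phi$. All candidates lie in $\mathcal F_\phi$. Any member of $\mathcal F_\phi$ that beats the first two has size $L$, so by Lemma~\ref{lem:prefix} it is a candidate as well. Thus the best candidate is optimal in $\mathcal F_\phi$. Hypotheses whose formula does not occur have score zero. We therefore return the best of the zero function and the candidates for all occurring $\phi$.

(iii) Given $\phi$, let $D$ be uniform on $\{\phi\}\times[N]$. Draw the $m\le T$ examples that the learner requires, and run it with each of the proportions $0,1/m,\dots,1$. Accept if some output $h\in H_n$ has $p_h=L/N$. Every hypothesis has $Np_h\in\{0,L-\rho,L,L+\rho\}$, and the value $L$ occurs only if $\phi$ is satisfiable. So we never accept an unsatisfiable formula. If $a$ satisfies $\phi$, consider the target $c=h_{\phi,C(a)}$. With probability at least $3/4$, the run with proportion $\hat p_c$ returns $h$ with $|Np_h-L|<\rho$. Since $L\ge\rho$, this forces $Np_h=L$.
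\end{proof}

We obtain set codes from known binary codes. Below, \emph{list decoding to radius $R$} means listing, for a given word $y$, all $a$ with Hamming distance $\dist(E(a),y)\le R$. We pad messages with zeros so that every length $k$ is available.

\begin{theorem}[Known codes]\label{thm:codes}
For every $k\ge1$ there are codes $E:\{0,1\}^k\to\{0,1\}^L$ of each of the following kinds.
\begin{enumerate}
\item[(a)] \textup{(Guruswami and Rudra~\cite{GR11})} For fixed $\eta>0$ and any $\gamma\in(0,1/2)$: $L=O(k^3/\gamma^{3+\eta})$, with construction, encoding, and list decoding to radius $(1/2-\gamma)L$ in time $\poly(k,1/\gamma)$.
\item[(b)] \textup{(Guruswami, H\aa stad, Sudan, and Zuckerman~\cite{GHSZ02})} For fixed $\gamma\in(0,1/2)$: $L=O(k)$, with construction, encoding, and list decoding to radius $(1/2-\gamma)L$ in time $\poly(k)$.
\item[(c)] \textup{(Justesen~\cite{Justesen72})} For an absolute rational constant $\beta\in(0,1/2)$: $L=O(k)$, with construction, encoding, and unique decoding from $\beta L$ errors in time $\poly(k)$.
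\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:binary}
Let $E:\{0,1\}^k\to\{0,1\}^L$ and $0<\gamma<1/2$. There is a $(k,N,L,\rho)$ set code with $N=2L$, $\rho/N\ge1/2-\gamma$, and $N-2\rho\le4\gamma L$, which is decoded by list decoding $E$ twice to radius $(1/2-\gamma)L$.
\end{lemma}
\begin{proof}
Identify $[N]$ with $[L]\times\{0,1\}$. Let $C(a)=\{(i,E(a)_i):i\in[L]\}$ and $\rho=\lceil(1-2\gamma)L\rceil$. Given $P$, define words $y^0$ and $y^1$ by letting $y^b_i=b$ exactly when $(i,b)\in P$. Then
\[|C(a)\sd P|=\dist(E(a),y^0)+\dist(E(a),y^1).\]
If this integer is less than $\rho$, then it is less than $(1-2\gamma)L$, so one of the two distances is less than $(1/2-\gamma)L$.
\end{proof}

\begin{theorem}\label{thm:half}
For every $\alpha\in(0,1/2)$ there is an efficiently agnostically learnable class, with $\VC(H_n)\le d=n^{\Theta(1)}$, that cannot be LLP learned to error $1/2-d^{-\alpha}$ in polynomial time unless $\textup{NP}=\textup{RP}$. This holds even if the learner is told the distribution and is promised that $p_c=1/2$.
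\end{theorem}
\begin{proof}
Choose a positive integer $j$ with $\alpha(2j+5)\le j$. Let $k=\lfloor n^{1/4}\rfloor$, $\gamma=k^{-j}/2$, and $d=k^{2j+5}$. Theorem~\ref{thm:codes}(a) with $\eta=1/j$ gives a code of length $L=O(k^{3j+4})$. Apply Lemma~\ref{lem:binary} and Proposition~\ref{prop:construction}. For large $n$,
\[\VC(H_n)\le4\gamma L+k+2=O(k^{2j+4}),\]
which is at most $d$. Also $d^{-\alpha}\ge k^{-j}=2\gamma$, so $1/2-d^{-\alpha}<\rho/N$. By Proposition~\ref{prop:construction}(iii), a polynomial time learner would put \textsc{3SAT} in RP. That reduction knows $D$, and its target has $p_c=L/N=1/2$.
\end{proof}

We turn to small VC dimension. The \emph{randomized exponential time hypothesis} (rETH; see~\cite{IP01}) asserts that for some $\kappa_0>0$, no bounded-error algorithm decides \textsc{3SAT} on $v$ variables in time $O(2^{\kappa_0v})$.

\begin{theorem}\label{thm:eth}
Assume rETH, and fix $\gamma>0$. Let the integer $d(n)\ge1$ and the rational $\epsilon(n)\in(0,1/2-\gamma]$ be computable in time $\poly(n)$, with $1/\epsilon(n)\le\poly(n)$. Put
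\[\lambda(n)=d(n)\log(1/\epsilon(n)),\]
and suppose that $\lambda(n)=\omega(\log n)$ and that $\lambda(n)\le n^{1/4}$ for large $n$. Then some efficiently agnostically learnable class with $\VC(H_n)\le d(n)$ cannot be LLP learned to error $\epsilon(n)$ in time $\poly(n)$. If also $\lambda(n+1)=O(\lambda(n))$, then it cannot be LLP learned to that error in time $2^{o(\lambda(n))}=(1/\epsilon)^{o(d)}$.
\end{theorem}
\begin{proof}
We may take $\gamma$ rational. We construct a set code with
\begin{equation}\label{eq:params}
L\le d/2,\qquad \rho/N>\epsilon,\qquad \Omega(\lambda)\le k\le\lambda .
\end{equation}
Let $A\ge1$ be an integer that bounds the ratio of code length to message length in Theorem~\ref{thm:codes}(c), and in Theorem~\ref{thm:codes}(b) with parameter $\gamma/2$. Let $k_0=\lfloor d/(2A)\rfloor$. Since $\log(1/\epsilon)=O(\log n)$, we have $d\to\infty$, and so $k_0=\Theta(d)$. Both codes have length $L\le d/2$ on messages of length $k_0$.

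If $\epsilon>\beta/4$, apply Lemma~\ref{lem:binary} to code (b) with $k=k_0$. Then $\rho/N\ge1/2-\gamma/2>\epsilon$. Since $1\le\log(1/\epsilon)\le\log(4/\beta)$, \eqref{eq:params} holds.

If $\epsilon\le\beta/4$, let $E$ be code (c) on $k_0$ bits, and let $b=\lfloor\log(\beta/(2\epsilon))\rfloor\ge1$. Split a message $a$ of $k=bk_0$ bits into blocks $a^1,\dots,a^b$, and let
\[C(a)=\bigl\{\bigl(i,(E(a^1)_i,\dots,E(a^b)_i)\bigr):i\in[L]\bigr\}\subseteq[L]\times\{0,1\}^b .\]
Here $N=2^bL\le\poly(n)$. With $\rho=\lceil\beta L\rceil$ we have $\rho/N\ge\beta2^{-b}\ge2\epsilon$. Since $\Omega(\log(1/\epsilon))\le b\le\log(1/\epsilon)$, \eqref{eq:params} holds. To decode $P$, choose for each $i$ some $z_i\in\{0,1\}^b$ with $(i,z_i)\in P$, taking $z_i$ arbitrary if there is none. If $z_i$ is not the $i$th symbol of $C(a)$, then $C(a)\sd P$ has an element with first coordinate $i$. So if $|C(a)\sd P|<\rho$, fewer than $\beta L$ symbols are wrong, and $b$ calls to the decoder of $E$ recover $a$.

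Proposition~\ref{prop:construction} now gives an efficiently agnostically learnable class with $\VC(H_n)\le L+\rho\le2L\le d$. Given a formula on $v$ variables, with $v$ large, find the least $n$ with $k(n)\ge v$. Then $k(n-1)<v$, and since $k(n)=\omega(\log n)$ we get $n=2^{o(v)}$. By Proposition~\ref{prop:construction}(iii), a learner running in time $\poly(n)$ would decide \textsc{3SAT} in time $2^{o(v)}$, contrary to rETH.

Finally, suppose that $\lambda(n+1)=O(\lambda(n))$. Then $k(n)=O(k(n-1))=O(v)$. If a learner runs in time $2^{o(\lambda(n))}$, then for every fixed $\kappa>0$ and all large $v$ we may take $T=2^{\lceil\kappa v\rceil}$. This decides \textsc{3SAT} in time $2^{O(\kappa v)}$, where the implied constant does not depend on $\kappa$. Again this contradicts rETH.
\end{proof}

\begin{corollary}\label{cor:dimension}
Assume rETH, and let $d(n)\ge1$ be an integer computable in time $\poly(n)$.
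\begin{enumerate}
\item[(a)] If $d(n)\to\infty$, some class with $\VC(H_n)\le d(n)$ is efficiently agnostically learnable but not efficiently LLP learnable.
\item[(b)] If $d(n)=\omega(\log n)$, then for each fixed $\epsilon<1/2$ there is such a class that cannot even be LLP learned to error $\epsilon$ in polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:eth} with dimension $\min(d(n),\lceil n^{1/5}\rceil)$. For (a), use error $1/(n+3)$. For (b), use a fixed rational error between $\epsilon$ and $1/2$.
\end{proof}

\section{When supervised learners can learn from label proportions}\label{sec:learnable}

We now give algorithms that match the lower bounds of Section~\ref{sec:hardness}. Fish and Reyzin note that a class can be LLP learned in time about $m^d$ if its labelings of a sample of size $m$ can be enumerated efficiently. A proper PAC learner always supplies such an enumeration, by the familiar method of extending labelings one point at a time.

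\begin{proposition}\label{prop:enumerate}
If $H$ is efficiently properly PAC learnable and $\VC(H_n)\le d$, where $d\ge1$ is given, then $H$ can be LLP learned in time $(2/\epsilon)^{O(d)}$ times a polynomial.
\end{proposition}
\begin{proof}
Take a subsample of size $m=\Theta(d/\epsilon^2)$, with $m\ge d$, on which \eqref{eq:uc} bounds all deviations by $\epsilon/4$ with probability at least $3/4$. For $i=1,\dots,m$ we maintain a list of labelings of its first $i$ points, each with a hypothesis that realizes it. To advance, extend each labeling in both ways, and keep the extensions for which Observation~\ref{obs:erm} finds a consistent hypothesis. By the Sauer--Shelah lemma, the list never has more than $(em/d)^d=(2/\epsilon)^{O(d)}$ entries.

Let each search fail with probability at most $1/(4m)$. Then the labeling of the target survives all $m$ steps with probability at least $3/4$. So with probability at least $1/2$, the final list contains a hypothesis of error at most $\epsilon/2$. Repeat on $O(\log(2/\delta))$ disjoint subsamples, and apply Observation~\ref{obs:select} to the whole sample with $\eta=\epsilon/8$.
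\end{proof}

This shows that the exponent in Theorem~\ref{thm:eth} is optimal up to a constant factor. It also shows that both thresholds in Corollary~\ref{cor:dimension} are exact. For fixed $\epsilon$ and $d=O(\log n)$, the running time is polynomial. For constant $d$ it is polynomial in $1/\epsilon$ as well, and with Theorem~\ref{thm:main} we get the following.

\begin{corollary}
For classes whose VC dimension is bounded independently of $n$, efficient LLP, efficient agnostic learning, and efficient proper PAC learning coincide.
\end{corollary}

For large $d$, Theorem~\ref{thm:half} says that an agnostic learner can be of very little help. It is nevertheless always of some help. The hard case is $p_c\approx1/2$, where we need a hypothesis that is not almost constant. The idea is to run the agnostic learner on labels that have nothing to do with the target. By chance alone, a balanced target can fit such labels better than any almost constant hypothesis does.

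\begin{theorem}\label{thm:weak}
There is an absolute constant $\kappa>0$ with the following property. If $H$ is efficiently agnostically learnable and $\VC(H_n)\le d$, where $2\le d\le\poly(n,s)$ is given, then $H$ can be LLP learned to error
\[\frac12-\frac{\kappa}{d\log d}\]
in polynomial time, using $O(\log(2/\delta))$ calls to ERM.
\end{theorem}
\begin{proof}
Let $m=Ad^3$ and $\gamma=2\kappa/(d\log d)\le1/4$, where the large integer $A$ and the small constant $\kappa$ are chosen below. Take disjoint subsamples $S$ and $S'$ of size $m$. Use ERM to find $h_1$, $h_2$, and $h_3$ for the three scores
\[h(S),\qquad -h(S),\qquad Z(h)=h(S)-h(S').\]
We may assume that each call succeeds with probability at least $1/2$. We claim that with probability at least $1/128$, one of the three has error at most $1/2-\gamma$. The theorem follows by repeating on $O(\log(2/\delta))$ disjoint pairs of subsamples and applying Observation~\ref{obs:select} to the whole sample with $\eta=\gamma/8$.

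Suppose first that $p_c\ge1/2+\gamma$. For large $A$, \eqref{eq:uc} bounds all deviations on $S$ by $1/8$ with probability at least $1/2$. In that event, $h_1(S)\ge c(S)$ implies $p_{h_1}\ge p_c-1/4$. The error of $h_1$ is then at most $\max(1/4,1-p_c)\le1/2-\gamma$. If $p_c\le1/2-\gamma$, the same argument applies to $h_2$.

Now suppose that $|p_c-1/2|<\gamma$. The score $Z(c)$ is a sum of $m$ independent symmetric variables in $\{-1,0,1\}$, each of variance $\sigma^2=2p_c(1-p_c)\ge3/8$. Since $m\sigma^2\ge1$,
\[\mathbb E[Z(c)^2]=m\sigma^2,\qquad \mathbb E[Z(c)^4]=m\sigma^2+3m(m-1)\sigma^4\le4m^2\sigma^4 .\]
The Paley--Zygmund inequality gives $\mathbb P[Z(c)^2\ge m\sigma^2/2]\ge1/16$. By symmetry,
\begin{equation}\label{eq:lucky}
\mathbb P\bigl[Z(c)\ge\sqrt m/3\bigr]\ge1/32 .
\end{equation}
Apply \eqref{eq:rel} to $S$ and to $S'$, each with failure probability $1/128$. With probability at least $1-1/64$, every $h$ with $\min(p_h,1-p_h)\le2\gamma$ satisfies
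\begin{equation}\label{eq:flat}
Z(h)\le2K\sqrt{2\gamma\Lambda m}+2K\Lambda,\qquad\text{where }\Lambda=d\log(2Ad^3)+7 .
\end{equation}
Since $\sqrt m=\sqrt A\,d^{3/2}$, we can fix $A$ so that $2K\Lambda<\sqrt m/6$ for all $d\ge2$. Then $\Lambda=O(d\log d)$, so we can fix $\kappa$ so that $2K\sqrt{2\gamma\Lambda}\le1/6$ for all $d\ge2$. The bound in \eqref{eq:flat} is now less than $\sqrt m/3$.

With probability at least $(1/32-1/64)/2=1/128$, the events in \eqref{eq:lucky} and \eqref{eq:flat} both occur and the third call succeeds. Then $Z(h_3)\ge Z(c)\ge\sqrt m/3$, so $2\gamma<p_{h_3}<1-2\gamma$. Hence $h_3$ has error at most $(1/2-2\gamma)+\gamma=1/2-\gamma$.
\end{proof}

By Theorems~\ref{thm:half} and~\ref{thm:weak}, the best error that efficient agnostic learnability guarantees in polynomial time is $1/2-d^{-\Theta(1)}$, unless $\textup{NP}=\textup{RP}$. For learners that find their hypotheses only through ERM, as this one does, we can determine the exponent with no assumption.

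\begin{proposition}\label{prop:oracle}
For $k\ge1$ and $\gamma\in(0,1/4]$, there are classes $H^a$, $a\in\{0,1\}^k$, on a common domain and of VC dimension $O(k/\gamma)$, with ERM oracles for which the following holds. If a learner is not told $a$, and uses at most $Q$ examples and $Q$ oracle calls, then for some $a$ and some target and distribution it achieves error less than $1/2-\gamma$ with probability at most $(Q+1)^2\poly(k/\gamma)\,2^{-k}$.
\end{proposition}
\begin{proof}
Let $L=\lceil k/\gamma^2\rceil$ and $\ell=\lceil1/\gamma^2\rceil$, and choose $E:\{0,1\}^k\to\{0,1\}^L$ at random. By Hoeffding's inequality and a union bound, the probability that some ball of radius $(1/2-\gamma)L$ contains the encodings of $\ell$ messages is at most
\[2^L\,2^{k\ell}e^{-2\gamma^2L\ell}\le2^Le^{-\gamma^2L\ell}<1 .\]
Fix $E$ with no such ball, and take the set code of Lemma~\ref{lem:binary}. Let $H^a$ consist of $C(a)$ and all subsets of $[N]$ of size $L\pm\rho$. As in Proposition~\ref{prop:construction}(i), its VC dimension is at most $4\gamma L+k+2=O(k/\gamma)$. Let $D$ be uniform and let the target be $C(a)$, so that the learner succeeds only by returning $C(a)$.

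The default answer of the oracle is the better of $P_{L-\rho}$ and $P_{L+\rho}$, with ties going to the former. It returns $C(a)$ only if that is strictly better. By Lemmas~\ref{lem:prefix} and~\ref{lem:binary}, a given query has a non-default answer for at most $2\ell N$ values of $a$. Fix the learner's coins and the unlabeled sample, which are independent of $a$. For each of the at most $Q+1$ possible values of $\hat p_c$, consider the run in which all answers are the default. The learner can succeed on $a$ only if one of these runs outputs $C(a)$ or makes a query with a non-default answer for $a$. This covers at most $(Q+1)(\ell+2\ell NQ)$ values of $a$. Averaging over $a$ completes the proof.
\end{proof}

Taking $k=\lceil\log^2(1/\gamma)\rceil$ shows that, for some constant $K'$, error $1/2-K'(\log^2d)/d$ cannot be reached with $\poly(d)$ examples and oracle calls. So Theorem~\ref{thm:weak} is optimal for such learners, up to logarithmic factors in the advantage over $1/2$.

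\section{Conclusion}

For proper learning of classes of polynomial VC dimension, we have shown that
\[\text{efficient LLP}\;=\;\text{efficient Neyman--Pearson}\;\subseteq\;\text{efficient agnostic}\;\subseteq\;\text{efficient PAC},\]
and that the first containment is strict exactly when $\textup{NP}\ne\textup{RP}$. In that case, efficient agnostic learnability guarantees LLP error $1/2-d^{-\Theta(1)}$ in polynomial time and no better. Under rETH, the worst-case cost of error $\epsilon$ bounded away from $1/2$ is $(1/\epsilon)^{\Theta(d)}$.

We have not determined the exponent in $1/2-d^{-\Theta(1)}$ for unrestricted learners. Our results place it between $1/2$ and $1$. The proof of Theorem~\ref{thm:half} would show that it is $1$, given codes as in Theorem~\ref{thm:codes}(a) of length $\poly(k)/\gamma^{2+\eta}$. Also, the reduction from $r$ bags to one takes time exponential in $r$, so our characterization does not extend to a growing number of bags.

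\begin{thebibliography}{99}

\bibitem{BBL05} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem{BSR23} A.~Brahmbhatt, R.~Saket, and A.~Raghuveer. PAC learning linear thresholds from label proportions. In \emph{NeurIPS}, 2023.

\bibitem{BF23} R.~Busa-Fekete, H.~Choi, T.~Dick, C.~Gentile, and A.~Mu\~noz Medina. Easy learning from label proportions. In \emph{NeurIPS}, 2023.

\bibitem{CHHS02} A.~Cannon, J.~Howse, D.~Hush, and C.~Scovel. Learning with the Neyman--Pearson and min-max criteria. Technical report, Los Alamos National Laboratory, 2002.

\bibitem{FGRW12} V.~Feldman, V.~Guruswami, P.~Raghavendra, and Y.~Wu. Agnostic learning of monomials by halfspaces is hard. \emph{SIAM Journal on Computing}, 41(6), 2012.

\bibitem{FR20} B.~Fish and L.~Reyzin. On the complexity of learning from label proportions. arXiv:2004.03515, 2020. Corrects and extends a paper in \emph{IJCAI}, 2017.

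\bibitem{GHSZ02} V.~Guruswami, J.~H\aa stad, M.~Sudan, and D.~Zuckerman. Combinatorial bounds for list decoding. \emph{IEEE Transactions on Information Theory}, 48(5), 2002.

\bibitem{GR11} V.~Guruswami and A.~Rudra. Soft decoding, dual BCH codes, and better list-decodable $\varepsilon$-biased codes. \emph{IEEE Transactions on Information Theory}, 57(2), 2011. Also ECCC TR08-036.

\bibitem{GS23} V.~Guruswami and R.~Saket. Hardness of learning Boolean functions from label proportions. In \emph{FSTTCS}, 2023. arXiv:2403.19401.

\bibitem{Haussler92} D.~Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Information and Computation}, 100(1), 1992.

\bibitem{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2), 2001.

\bibitem{JN83} D.~S. Johnson and K.~A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. \emph{Mathematics of Operations Research}, 8(1), 1983.

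\bibitem{Justesen72} J.~Justesen. A class of constructive asymptotically good algebraic codes. \emph{IEEE Transactions on Information Theory}, 18(5), 1972.

\bibitem{KSS94} M.~Kearns, R.~Schapire, and L.~Sellie. Toward efficient agnostic learning. \emph{Machine Learning}, 17, 1994.

\bibitem{KS99} R.~Kumar and D.~Sivakumar. Proofs, codes, and polynomial-time reducibilities. In \emph{IEEE Conference on Computational Complexity}, 1999.

\bibitem{LOW09} J.~Lee, S.~Onn, and R.~Weismantel. Approximate nonlinear optimization over weighted independence systems. \emph{SIAM Journal on Discrete Mathematics}, 23:1667--1681, 2009. See also arXiv:0805.0954, Theorem 7.1.

\bibitem{LOW10} J.~Lee, S.~Onn, and R.~Weismantel. Intractability of approximate multi-dimensional nonlinear optimization on independence systems. arXiv:1001.5056, 2010.

\bibitem{Li24} G.~Li, L.~Chen, A.~Javanmard, and V.~Mirrokni. Optimistic rates for learning from label proportions. In \emph{COLT}, 2024.

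\bibitem{PY00} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.

\bibitem{Picard76} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science}, 22(11), 1976.

\bibitem{PV88} L.~Pitt and L.~G. Valiant. Computational limitations on learning from examples. \emph{Journal of the ACM}, 35(4), 1988.

\bibitem{Quadrianto09} N.~Quadrianto, A.~J. Smola, T.~S. Caetano, and Q.~V. Le. Estimating labels from label proportions. \emph{Journal of Machine Learning Research}, 10:2349--2374, 2009.

\bibitem{Saket21} R.~Saket. Learnability of linear thresholds from label proportions. In \emph{NeurIPS}, 2021.

\bibitem{Saket22} R.~Saket. Algorithms and hardness for learning linear thresholds from label proportions. In \emph{NeurIPS}, 2022.

\bibitem{SN05} C.~Scott and R.~Nowak. A Neyman--Pearson approach to statistical learning. \emph{IEEE Transactions on Information Theory}, 51(11), 2005.

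\bibitem{Valiant84} L.~G. Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27(11), 1984.

\bibitem{Yu14} F.~X. Yu, K.~Choromanski, S.~Kumar, T.~Jebara, and S.-F. Chang. On learning from label proportions. arXiv:1402.5902, 2014.

\end{thebibliography}

\end{document}
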